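# Limits of SLS-BRD: When can separate players implement a system-level equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In system-level best-response dynamics (SLS-BRD), players agree on a closed-loop response and then realise it with their own controllers. We determine when this is possible for players who measure the state with sufficiently small private errors, exchange no state-dependent messages, and may use any causal policy. A stable rational response can be reproduced for all time, to any worst-case accuracy, except in exactly one case: It has unstable zeros, has no zero on the unit circle, and every unstable zero direction moves the actions of at least two players. In that case, let $d$ be the number of unstable zeros, $\mathcal M$ the product of their moduli, and $\delta$ the sensor error. The best policies last $d\log(1/\delta)/\log\mathcal M$ stages, asymptotically as $\delta$ and then the tolerance tend to zero. We exhibit a stable game with a constant best response in which SLS-BRD converges while the plant diverges. In a second family of games, with one measured state, all separate controllers violate the certified constraints by an arbitrarily large factor.

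## I. Introduction

Networked systems are often operated by agents who watch the same process through different instruments. Game-theoretic design asks these agents to settle on policies that respect operational constraints under every admissible disturbance. Such a guarantee is useful only if it survives the execution of the policies on separate devices.

Neto, Mulas, and Corona [1] proposed SLS-BRD, an equilibrium-seeking method built on System Level Synthesis (SLS, [2]). Each player optimises its response to the disturbance under robust constraints and announces the result. To act, it reconstructs the disturbance by passing the state through its own inverse model of the closed loop. The announcements do not depend on the state, so learning can run alongside the plant. The stability theorem of [1] concerns one shared reconstruction filter, and a remark proposes that it extends to separate filters whose models are close. We ask how far this guarantee can be extended if the filters may be replaced by arbitrary controllers.

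For linear implementations, an obstruction is known. Lessard, Kristalny, and Rantzer [3] showed that a structured transfer matrix can lack a stabilisable and detectable structured realisation, because an unstable pole would have to be duplicated. Shared unstable dynamics also obstruct diffusive coupling [4]. Positive results such as [5], [6] let the subcontrollers exchange internal signals. These results leave nonlinear controllers open, and such controllers can communicate through the plant [7], [8]. In repeated games, Mailath and Morris [9] showed that essentially only bounded-recall behaviour stays coordinated when public signals become slightly private. To our knowledge, no corresponding characterisation is available for closed-loop responses and arbitrary causal controllers.

Our contributions are:

1. A necessary and sufficient condition for separate players, with small private sensor errors, to reproduce a response indefinitely in the worst case.
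2. When the condition fails, asymptotically matching bounds on how long the best causal policies last.
3. Explicit games in which the obstruction affects the equilibrium found by SLS-BRD, its learning transient, and its robust constraints.

The impossibility proof combines indistinguishable executions, as in the study of consensus and arbiters [10], [11], with hyperbolic shadowing and the volume counting of data-rate theorems [12]. The constructions borrow from feedback coding [13], [14] the idea that an unstable mode amplifies a small message.

Section II formulates the problem and Section III states the results. Section IV presents the games and Section V concludes. The two theorems are proved in full in the Supplementary Material.

### A. Notation

The players are $\mathcal P=\{1,\dots,N_P\}$, with $N_P\ge2$. A superscript $-p$ stacks the entries of all players except $p$, and no superscript stacks those of all players, with $B=[B^1\cdots B^{N_P}]$. The norm $\|\cdot\|$ is the maximum norm or the norm it induces. A matrix is Schur if its spectral radius is below one. The letter $C$ denotes positive constants that depend only on the plant and the target policy and may change between lines.

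## II. System-level policies and separate implementation

Consider the dynamics

$$x_t=Ax_{t-1}+\sum_{p\in\mathcal P}B^pu^p_{t-1}+w_t,\qquad \|w_t\|\le1,\tag{1}$$

with $x_t\in\mathbb R^{N_x}$ and all signals zero for $t<0$. The noise index is shifted by one relative to [1], so that $x_0=w_0$. The target is a *joint policy*

$$\sigma_{t+1}=Z\sigma_t+Ex_t,\qquad u^p_t=F^p\sigma_t+G^px_t,\qquad \sigma_0=0\in\mathbb R^n.\tag{2}$$

**Assumption 1.** The pair $(Z,E)$ is controllable and $\mathcal A=\begin{bmatrix}A+BG&BF\\E&Z\end{bmatrix}$ is Schur.

We write $(x^w,u^w,\sigma^w)$ for the solution of (1)–(2). The linear map $w\mapsto(x^w,u^w)$ is the *response*, with transfer matrices $z\hat\Phi_x$ and $z\hat\Phi_u^p$.

Assumption 1 holds for a minimal realisation of any internally stabilising rational policy profile. For an achievable finite impulse response (FIR) of length $N$, it also holds for the realisation used in [1], [2],

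$$\xi_t=x_t-\sum_{j\ge1}\Phi_{x,j+1}\xi_{t-j},\qquad u^p_t=\sum_{j\ge0}\Phi^p_{u,j+1}\xi_{t-j},\tag{3}$$

with $\sigma_t=(\xi_{t-1},\dots,\xi_{t-N})$.

### A. Separate players

Player $p$ measures $y^p_t=x_t+v^p_t$, where $\|v^p_t\|\le\delta$. A *separate profile* is a collection of Borel maps

$$u^p_t=\pi^p_t(y^p_0,\dots,y^p_t).$$

These maps may be discontinuous and time-varying, have unlimited memory, and be designed jointly in advance. The class therefore includes deterministic learning routines whose messages do not depend on the state.

**Definition 1.** A separate profile is $(\tau,\delta)$-*faithful until* $T$ if, for all admissible $w$ and $v$,

$$\|(x_t,u_t)-(x^w_t,u^w_t)\|\le\tau\tag{4}$$

holds for $0\le t\le T$. The *lifetime* $T^\star(\tau,\delta)$ is the supremum of such $T$ over all separate profiles. The response is *implementable* if, for every $\tau>0$, there are $\delta>0$ and a separate profile that is $(\tau,\delta)$-faithful for all time.

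For $\delta=0$, identical copies of (2) reproduce the response exactly. Implementability asks only that some positive sensor error be tolerated.

### B. Private zeros

A Schur complement gives

$$\det\hat\Phi_x(z)=\frac{\det(zI-Z)}{\det(zI-\mathcal A)}.\tag{5}$$

Thus, the eigenvalues of $Z$ with $|\lambda|\ge1$ are the finite zeros of $\det\hat\Phi_x$ in that region. We call them the *zeros* of the response, and call a zero *unstable* if $|\lambda|>1$.

**Definition 2.** A zero is *private* to player $p$ if $Z$ has a corresponding eigenvector $\nu$ with $F^{-p}\nu=0$. The response is *fragile* if

- it has an unstable zero,
- it has no zero on the unit circle, and
- no unstable zero is private to any player.

For the realisation (3), $\lambda$ is private to $p$ exactly when some $\xi\ne0$ satisfies $\hat\Phi_x(\lambda)\xi=0$ and $\hat\Phi_u^{-p}(\lambda)\xi=0$. Fragility persists under small perturbations of the matrices in (2).

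## III. Limits of separate implementation

**Theorem 1.** *Under Assumption 1, a response is implementable if and only if it is not fragile.*

For a fragile response, let $\lambda_1,\dots,\lambda_d$ be the moduli of the unstable zeros, with multiplicity, and let $\mathcal M=\lambda_1\cdots\lambda_d$. By (5) and Jensen's formula, $\log\mathcal M$ is the Bode integral

$$\log\mathcal M=\frac1{2\pi}\int_0^{2\pi}\log|\det\hat\Phi_x(e^{i\omega})|\,d\omega.$$

**Theorem 2.** *Let Assumption 1 hold and let the response be fragile.*

*a) There are $C,\tau_0>0$, with $C\tau_0<\log\mathcal M$, such that*

$$T^\star(\tau,\delta)\le\frac{d\log(1/\delta)+C}{\log\mathcal M-C\tau}\qquad\text{for all }0<\delta\le\tau\le\tau_0.$$

*b) For every fixed $\tau>0$, as $\delta\to0$,*

$$T^\star(\tau,\delta)\ge\frac{d\log(1/\delta)}{\log\mathcal M}-O\big(\log\log(1/\delta)\big).$$

These results have several consequences:

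- No change of realisation, learning rate, or switching rule repairs a fragile equilibrium. Better sensors extend its lifetime only logarithmically.
- One private unstable zero, or one zero on the unit circle, compensates for any number of shared unstable zeros. The players use it to communicate through the plant.
- The disagreement between plain copies of (2) can grow at the rate $\max_i\lambda_i$. In the small-tolerance limit, the best policies replace this rate by the geometric mean $\mathcal M^{1/d}$.
- The absence of state-dependent messages is essential. If one player can broadcast $n$ bits every $m$ stages, for any fixed $m$, every response becomes implementable (Remark 1).

## IV. Examples

Both examples have two players, scalar actions, and the state $x=(s,r,e^1,e^2)$, with

$$\begin{aligned}
s_t&=u^1_{t-1}+2u^2_{t-1}+w^s_t,\\
r_t&=-a(u^1_{t-1}+2u^2_{t-1})+w^r_t,\\
e^p_t&=as_{t-1}+r_{t-1}+bu^p_{t-1}+w^p_t.
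\end{aligned}\tag{6}$$

The stage cost of player $p$ is $(e^p_t)^2+(u^p_t)^2$, and the noise is i.i.d. uniform on the unit cube. Here $A^2=0$ and $AB=0$. In particular, the stabilisability, detectability, and cost conditions of [1, Assumption 3] hold.

Let $c=(a,1,0,0)$. Since $as_t+r_t=cw_t$, we have

$$e^p_{t+1}=cw_t+bu^p_t+w^p_{t+1}.\tag{7}$$

The system-level cost of player $p$ is therefore, up to a positive factor and an additive constant,

$$\Big\|\Phi^p_{u,1}+\frac{b}{b^2+1}c\Big\|_2^2+\sum_{j\ge2}\|\Phi^p_{u,j}\|_2^2.\tag{8}$$

It does not depend on the rival's strategy. In both examples, its constrained minimiser will be

$$\Phi^p_{u,1}=(-1,0,0,0),\qquad\Phi^p_{u,j}=0\quad(j\ge2),\tag{9}$$

that is, $u^p_t=-w^s_t$. We take any FIR horizon $N\ge3$. Then $\Phi_{x,N}=0$ at (9) and at all iterates below, so the terminal constraint of [1] is inactive.

### A. A convergent learning routine with a divergent plant

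Set $a=4$ and $b=1$, and impose only $|u^p_t|\le1$. The robust form of this constraint is $\sum_j\|\Phi^p_{u,j}\|_1\le1$. By (8), the best response is the Euclidean projection of $(-2,-\frac12,0,\dots)$ onto the unit $\ell_1$ ball, which is (9). The cross terms of the costs vanish, so the Lipschitz constant given by [1, Theorem 4] is zero.

At this equilibrium,

$$z\hat\Phi_x=(I-A/z)^{-1}\big(I-z^{-1}(B^1+B^2)(1,0,0,0)\big),$$

whose determinant is $1-3/z$. A nonzero null vector at $z=3$ has a nonzero $s$-entry, so it moves both actions. The equilibrium is thus fragile, with $d=1$ and $\mathcal M=3$. The learning transient triggers a failure even with exact sensors.

**Proposition 1.** *In this game, run SLS-BRD [1, Algorithm 4] alongside the plant, from the zero response, with exact measurements, any learning rate $\eta\in(0,1)$, and any update period $\Delta T\ge1$. The responses converge geometrically to (9). Nevertheless, $3^{-t}u_t$ converges almost surely to a nonzero vector, and the state is almost surely unbounded.*

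*Proof.* Each update moves a player's response a fraction $\eta$ towards its best response. After $k$ updates, the response is (9) multiplied by $\alpha_k=1-(1-\eta)^k$.

Each player computes its model of $\Phi_x$ from its own new response and its rival's previous one, and uses that model in (3). Let $\xi^p_t$ be the $s$-entry of its internal state. With $k=k(t)=\lfloor t/\Delta T\rfloor$ and $\alpha_{-1}=0$,

$$\xi^p_t=s_t+g^p_k\xi^p_{t-1},\quad u^p_t=-\alpha_k\xi^p_t,\quad g^1_k=\alpha_k+2\alpha_{k-1},\quad g^2_k=\alpha_{k-1}+2\alpha_k.$$

Let $\mathbf 1=(1,1)^{\mathsf T}$. The vector $\xi_t=(\xi^1_t,\xi^2_t)^{\mathsf T}$ satisfies

$$\xi_t=S_t\xi_{t-1}+\mathbf 1w^s_t,\qquad S_t=\operatorname{diag}(g^1_{k(t)},g^2_{k(t)})-\alpha_{k(t-1)}\mathbf 1\,[\,1\ \ 2\,].$$

The matrices $S_t/3$ converge, with summable errors, to the projection $Q=\frac13\begin{bmatrix}2&-2\\-1&1\end{bmatrix}$. Hence the products $3^{t-T}S_T\cdots S_{t+1}$ are uniformly bounded. As $T\to\infty$, their $Q$-components have summable increments and their $(I-Q)$-components vanish. They therefore have limits $Q_t$, which satisfy $Q_t\to Q$ and $3Q_{t-1}=Q_tS_t$. By dominated convergence,

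$$3^{-t}\xi_t\to\sum_{j\ge0}3^{-j}Q_j\mathbf 1\,w^s_j.$$

For $k(t)\ge1$ we have $g^1_k\ne g^2_k$, so $\mathbf 1$ and $S_t\mathbf 1$ are linearly independent. If every $Q_j\mathbf 1$ were zero, then $Q_t$ would annihilate both vectors and vanish for all large $t$. This contradicts $Q_t\to Q$.

Some coefficient of the series is therefore nonzero. The $w^s_j$ are independent and nonatomic, so the limit is almost surely nonzero. The claims follow from $\alpha_k\to1$ and (7). ∎

The two models of $\Phi_x$ converge to each other geometrically. Their closeness thus does not ensure stability, contrary to the remark accompanying [1, Algorithm 4]. The equilibrium policy $-z/(z-3)$ is itself unstable: Policies are introduced in [1] as stable operators, but its best-response programs do not enforce this.

### B. Certified constraints that no separate controllers can meet

Set $a=b+1/b$, with $b\ge1$. Replace the input constraints by $|e^p_t|\le4$, and require each $\Phi^p_{u,j}$ to be supported on the $s$-column. By (3) and (6), the resulting policies read only $s$.

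The minimiser of (8) on this subspace is again (9), and (7) becomes

$$e^p_{t+1}=b(u^p_t+w^s_t)+w^s_t/b+w^r_t+w^p_{t+1}.\tag{10}$$

Thus (9) gives $|e^p_t|\le3$ and is an equilibrium with strictly satisfied constraints. A single device running (3) on a noisy measurement of $s$ applies $u^p_t=-w^s_t-v_t$. It achieves $|e^p_t|\le3+b\delta$, which is feasible for $\delta\le1/b$.

**Proposition 2.** *There are $c_0,C_0,\delta_0>0$, independent of $b$, with the following property. For every $0<\delta\le\delta_0$ and every separate profile that reads only $s_t+v^p_t$, some admissible $w$ and $v$ produce*

$$|e^p_t|\ge c_0b-3$$

*for some player $p$ and some $t\le C_0\log(1/\delta)$.*

*Proof.* Apply Theorem 2(a), with $\tau=\tau_0$, to the first equation of (6) and the joint policy $Z=3$, $E=1$, $F^p=-3$, $G^p=-1$. This loop is nilpotent, fragile, and independent of $b$, and its actions are $-w^s_t$.

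Hence (4) fails within $O(\log(1/\delta))$ stages. The error in $s_t$ is at most three times the largest action error at stage $t-1$. Thus $|u^p_t+w^s_t|>\tau_0/3$ for some $p$ and some $t$ in that range. Now apply (10), with $c_0=\tau_0/3$. ∎

Taking $b$ large makes the violation an arbitrarily large multiple of the constraint.

## V. Concluding remarks

Separate players with small private sensor errors can reproduce precisely the responses that are not fragile. For fragile responses, the number of unstable zeros and a Bode integral determine the asymptotic lifetime. Convergence of SLS-BRD does not exclude fragility, so the zeros of its output need a separate check.

The theorems concern worst-case accuracy and give no bound on average costs under random sensor errors. The constructions reproduce the response using all measurements available to the joint policy. We do not claim that they preserve player-specific information patterns, or that they are equilibria against nonlinear deviations.

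---

# Supplementary Material

## S-I. Proof of Theorem 2(a)

Let the response be fragile and let $\pi$ be $(\tau,\delta)$-faithful until $T\ge n$, with $\delta\le\tau\le1$. Constants in this section do not depend on $\pi$, $T$, $\tau$, or $\delta$.

For any sequence $x=(x_0,\dots,x_T)$, define

$$u^p_t(x)=\pi^p_t(x_0,\dots,x_t),\qquad w_t(x)=x_t-Ax_{t-1}-Bu_{t-1}(x).$$

With exact sensors, the disturbance $w(x)$ produces the state $x$ and the actions $u(x)$. By causality, (4) holds in this run for as long as $w(x)$ stays in the unit cube.

We first show that faithfulness forces a coarse form of continuity.

**Lemma 1.** *There is $C_1$ with the following property. Let $t\le T$, let $\|x'_j-x_j\|\le\delta$ for all $j$, and let $\|w_j(x)\|\le1-C_1\tau$ for $j<t$. Then $\|w_t(x')-w_t(x)\|\le C_1\tau$.*

*Proof.* We show by induction on $j<t$ that $\|u_j(x')-u_j(x)\|\le C'\tau$, for a constant $C'$ determined below. The lemma then holds with $C_1=1+\|A\|+\|B\|C'$.

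Fix $p$. Consider the run with state $x$ in which player $p$ measures $x'$ and all others measure $x$. Its actions are $(u^p(x'),u^{-p}(x))$, and its disturbance is

$$\tilde w_i=w_i(x)-B^p\big(u^p_{i-1}(x')-u^p_{i-1}(x)\big).$$

By the induction hypothesis, $\|\tilde w_i\|\le1$ for $i\le j$.

Let $(\bar x,\bar u,\bar\sigma)$ solve (1)–(2) with the disturbance $\tilde w-w(x)$. Applying (4) to both runs and subtracting gives, for $i\le j$,

$$\|\bar x_i\|\le2\tau,\qquad\|\bar u^{-p}_i\|\le2\tau,\qquad\|\bar u^p_i-(u^p_i(x')-u^p_i(x))\|\le2\tau.$$

Fragility and the Hautus test imply that $(F^{-p},Z)$ is detectable. Choose $H$ with $Z-HF^{-p}$ Schur. Then

$$\bar\sigma_{i+1}=(Z-HF^{-p})\bar\sigma_i+H(\bar u^{-p}_i-G^{-p}\bar x_i)+E\bar x_i,\qquad\bar\sigma_0=0.$$

Thus $\|\bar\sigma_j\|\le C\tau$, and hence $\|\bar u^p_j\|\le C\tau$. These constants depend only on (2) and the gains $H$. Taking $C'=C+2$, with $C$ maximised over $p$, closes the induction. ∎

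Let $\mathcal V$ be the $d$-dimensional unstable subspace of $Z$, with spectral projection $\Pi$. Negative powers of $Z$ are taken on $\mathcal V$. By controllability, there is a linear map $\Gamma$ on $\mathcal V$ such that the inputs $(x_0,\dots,x_{n-1})=\Gamma\theta$ steer (2) to $\sigma_n=\theta$.

For a *tail* $\chi=(x_n,\dots,x_T)$, we write $(\theta,\chi)$ for the sequence $(\Gamma\theta,\chi)$. Let $w^\circ(x)$ be defined like $w(x)$, but with the joint policy (2) in place of $\pi$. This map is linear.

Triangulate $\mathcal V$ with vertices on a cubic lattice. Choose its spacing as a fixed multiple of $\delta$, so that $\|\Gamma(\theta-\theta')\|\le\delta$ within each simplex.

**Lemma 2.** *There is $C_2$ with the following property. If $\|w^\circ_t(\theta^\circ,\chi)\|\le1-C_2\tau$ for all $t\le T$, then some vertex $\theta'$ satisfies $\|\theta'-\theta^\circ\|\le C\tau$ and $\|w_t(\theta',\chi)\|\le1$ for all $t\le T$.*

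*Proof.* Let $(x^\circ,u^\circ,w^\circ,\sigma^\circ)$ be the run of the joint policy with state $(\theta^\circ,\chi)$. At each vertex $\theta$, set

$$x[\theta]=(\theta,\chi),\qquad u[\theta]=u(x[\theta]),\qquad w[\theta]=w(x[\theta]).$$

Extend these maps affinely over each simplex. The extensions are continuous and satisfy the linear equation in (1). Define

$$e[\theta]=x[\theta]-x^{w[\theta]},\qquad f[\theta]=u[\theta]-u^{w[\theta]},\qquad\Delta[\theta]=\sigma^{w[\theta]}-\sigma^\circ.$$

Omitting the argument $\theta$, we have $\Delta_0=0$ and

$$\Delta_{t+1}=Z\Delta_t+E(x_t-x^\circ_t-e_t),\tag{11}$$

$$u_t-u^\circ_t=F\Delta_t+G(x_t-x^\circ_t-e_t)+f_t.\tag{12}$$

Let $\bar e$ be $e$ with each entry clipped to $[-\tau,\tau]$. The map

$$\theta\mapsto\theta^\circ+\sum_{j=0}^TZ^{n-1-j}\Pi E\,\bar e_j[\theta]$$

is continuous and takes values in a ball of radius $C\tau$ around $\theta^\circ$. By Brouwer's theorem it has a fixed point, which we take as $\theta$ from now on.

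Let $\bar\Delta$ solve (11) with $\bar e$ in place of $e$. For $n\le t\le T$,

$$\begin{aligned}
\bar\Delta_t&=Z^{t-n}(\theta-\theta^\circ)-\sum_{j<t}Z^{t-1-j}E\bar e_j\\
&=\sum_{j=t}^TZ^{t-1-j}\Pi E\bar e_j-\sum_{j<t}Z^{t-1-j}(I-\Pi)E\bar e_j.
\end{aligned}$$

Since $Z$ has no eigenvalue on the unit circle, both sums are dominated by geometric series. Hence $\|\bar\Delta_t\|\le C\tau$. The same bound holds for $t<n$, because $\|x_t-x^\circ_t\|\le C\tau$.

Fix a simplex containing $\theta$. We prove by induction on $t$ that all its vertices $\theta'$ satisfy $\|w_t[\theta']\|\le1-C_1\tau$. Suppose that this holds at all stages before $t$. By faithfulness at the vertices and convexity, $\|e_j[\theta]\|\le\tau$ and $\|f_j[\theta]\|\le\tau$ for $j<t$. No clipping has then occurred, so $\Delta_j=\bar\Delta_j$ for $j\le t$.

Equations (12) and (1) give $\|w_t[\theta]-w^\circ_t\|\le C''\tau$, with $C''$ independent of $C_2$. By Lemma 1, the vertex values $w_t[\theta']$ lie within $C_1\tau$ of each other. They therefore lie within $C_1\tau$ of their convex combination $w_t[\theta]$. The choice $C_2=C''+2C_1$ closes the induction, and any vertex of the simplex has the required properties. ∎

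*Proof of Theorem 2(a).* Let $m=T+1-n$ and $\rho=1-C_2\tau$, with $\tau$ small enough that $\rho\ge\frac12$. Define

$$\mathcal Q=\{(\theta,\chi):\|w^\circ_t(\theta,\chi)\|\le\rho,\ 0\le t\le T\},$$

and let $\mathcal S$ be its projection onto the tails. We estimate $\operatorname{vol}\mathcal S$ in two ways.

The constraints with $t<n$ hold for all $\theta$ in a fixed ball. Each later constraint confines $x_t$, given its past, to a cube of side $2\rho$. By Fubini's theorem,

$$\operatorname{vol}\mathcal Q\ge C^{-1}(2\rho)^{N_xm}.$$

On $\mathcal Q$, Assumption 1 bounds both $\theta=\sigma^\circ_n$ and $\Pi\sigma^\circ_{T+1}$ by $C$. For fixed $\chi$, the latter equals $Z^m\theta$ plus a constant vector, and $|\det Z|_{\mathcal V}|=\mathcal M$. Each fibre of the projection thus has volume at most $C\mathcal M^{-m}$. Therefore,

$$\operatorname{vol}\mathcal S\ge C^{-1}\mathcal M^m(2\rho)^{N_xm}.$$

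On the other hand, Lemma 2 covers $\mathcal S$ by the sets

$$\{\chi:\|w_t(\theta',\chi)\|\le1,\ n\le t\le T\},$$

where $\theta'$ ranges over at most $C\delta^{-d}$ vertices. By Fubini's theorem again, each set has volume $2^{N_xm}$. Comparing the two estimates gives

$$m\big(\log\mathcal M+N_x\log(1-C_2\tau)\big)\le d\log(1/\delta)+C.$$

This is the claimed bound for sufficiently small $\tau_0$. ∎

## S-II. Proof of Theorem 1

Necessity follows from Theorem 2(a). For sufficiency, each player runs a corrected copy of (2),

$$\sigma^p_{t+1}=Z\sigma^p_t+Ey^p_t+k^p_t,\qquad u^p_t=F^p\sigma^p_t+G^py^p_t,\qquad\sigma^p_0=0.\tag{13}$$

The correction $k^p_t$ is computed from the player's own measurements up to stage $t$. On histories where a decoding rule below is undefined, the correction is zero. Such histories do not occur in the runs considered.

**Lemma 3.** *There is $R$ such that every $\tau>0$ admits an $\epsilon\in(0,1]$ with the following property. Suppose that $\delta\le\epsilon$ and*

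$$\|k^1_j\|\le\epsilon,\qquad\|F^p(\sigma^p_j-\sigma^1_j)\|\le\epsilon\qquad(p\in\mathcal P,\ j<t).$$

*Then $\|\sigma^1_j\|\le R$ for $j\le t$, and (4) holds at all stages before $t$.*

*Proof.* The pair $(x,\sigma^1)$ obeys the recursion with Schur matrix $\mathcal A$, driven by $w$ and by a perturbation of norm at most $C\epsilon$. It therefore stays within $C\epsilon$ of the uniformly bounded pair $(x^w,\sigma^w)$. By (13), the actions stay within $C\epsilon$ of $u^w$. ∎

Fix $\tau$ and the corresponding $\epsilon$. We also need a code that lets the players replace nearby numbers by much closer ones.

Let $\phi=(\phi_1,\phi_2)$ be a unit-speed, $8$-periodic parametrisation of the boundary of $[-1,1]^2$. Let $\operatorname{sat}$ clip each entry to $[-1,1]$. Given $h>0$, call $r\in\mathbb R^2$ a *reading* of $a\in\mathbb R$ if $\|r-\phi(a/h)\|\le\frac14$.

**Lemma 4.** *If $r$ is a reading of $a$, there is a unique $\hat a$ with $|\hat a-a|\le h$ and $\phi(\hat a/h)=\operatorname{sat}(2r)$. If also $r'$ is a reading of $a'$ and $|a-a'|\le h/4$, then:*

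*a) $|\hat a-\hat a'|\le4h\|r-r'\|$;*

*b) $|\hat a-\hat a'|\le4h|r_1-r'_1|$ whenever $\phi_1(a/h)\ne\phi_1(a'/h)$.*

*Proof.* One entry of $\phi(a/h)$ is $\pm1$, and $\operatorname{sat}(2r)$ has the same value in that entry. The other entries differ by at most $\frac34$, which gives existence. Uniqueness holds because $\phi$ is injective on intervals of length two.

Since $|\hat a-\hat a'|/h\le\frac94<4$, this ratio is the distance along the boundary between $\operatorname{sat}(2r)$ and $\operatorname{sat}(2r')$. That distance is at most twice their distance in the maximum norm, which proves a).

In case b), the arc from $\phi(a/h)$ to $\phi(a'/h)$ has length at most $\frac14$ and meets a side on which $\phi_2=\pm1$. Both $r_2$ and $r'_2$ lie within $\frac12$ of that value. Hence $\operatorname{sat}(2r_2)=\operatorname{sat}(2r'_2)$, and only the first entries contribute. ∎

*Proof of sufficiency.* A response that is not fragile falls under one of three cases.

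**Case 1: $Z$ is Schur.** Use no corrections. Then $\|\sigma^p_t-\sigma^1_t\|\le C\delta$, and Lemma 3 applies for small $\delta$.

**Case 2: An unstable zero is private,** say to player 1. The real or imaginary part of its eigenvector gives a real $\nu$ with $\|Z^j\nu\|\to\infty$ and $F^qZ^j\nu=0$ for all $j\ge0$ and $q\ne1$. Scale it so that $\|\nu\|=2^{-n-1}\epsilon$. Choose $m$ with $\|Z^{m-1}\nu\|>2(R+1)$, then a small $h$, and then a small $\delta$. Implied constants may depend on $m$.

The players work in cycles of $m$ stages. Suppose that a cycle starts at $t_0$ with $\|\sigma^q_{t_0}-\sigma^1_{t_0}\|\le h/4$ for all $q$. Player 1 rounds $\sigma^1_{t_0}$ to a nearest point $hg$ with $g\in\mathbb Z^n$. It encodes the $n$ parities of $g$ as an integer $\mu\in[0,2^n)$ and applies the single correction

$$k^1_{t_0}=Z(hg-\sigma^1_{t_0})+\mu\nu.$$

This has norm at most $\epsilon$ for small $h$. Before any correction by player $q$,

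$$\sigma^q_{t_0+j}-\sigma^1_{t_0+j}=Z^j(\sigma^q_{t_0}-hg)-\mu Z^{j-1}\nu+O(\delta),\qquad1\le j\le m.\tag{14}$$

The first term is $O(h)$ and $F^q$ annihilates the second. Lemma 3 thus applies throughout the cycle.

In the last stage, player $q$ computes its uncorrected next state $\tilde\sigma$. By (14) and the choice of $m$, the number $\mu$ is the only integer with $\|\tilde\sigma+\mu Z^{m-1}\nu\|\le R+1$. In turn, $g$ is the only integer vector with these parities and $\|hg-\sigma^q_{t_0}\|\le3h/4$.

Player $q$ therefore knows the first two terms of (14) for $j=m$, and subtracts them. This correction may be large, which Lemma 3 permits because $q\ne1$. The remaining disagreement is $O(\delta)\le h/4$, so the cycle can be repeated forever.

**Case 3: A zero lies on the unit circle.** Let $\mathcal V_0$ be the real spectral subspace for the eigenvalues of modulus one. Let $\Pi_0$ be its spectral projection and $Z_0$ the restriction of $Z$ to it. Set $R_0=\|\Pi_0\|(R+1)$.

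We first show that small corrections can steer this subspace freely (cf. [15]). Let $Y=Z_0$ or $Y=Z_0^{-1}$. No nonzero vector tends to zero under the powers of $Y^{\mathsf T}$. By monotonicity and compactness, the least eigenvalue of $\sum_{j<m}Y^j(Y^j)^{\mathsf T}$ therefore tends to infinity. For large $m$, minimum-energy controls then give vectors $k_j\in\mathcal V_0$, linear in $s,s'\in\mathcal V_0$, with

$$Z^ms+\sum_{j<m}Z^{m-1-j}k_j=s',\qquad\|k_j\|\le\epsilon/2\quad\text{if }\|s\|,\|s'\|\le4R_0.$$

Fix a unit vector $\nu\in\mathcal V_0$ and a functional $\ell$ of norm one with $\ell(\nu)=1$. A player *writes* $\mu^p\in[-1,1]$ from stage $t$ by applying these corrections with $s=\Pi_0\sigma^p_t$ and $s'=4R_0\mu^p\nu$. This gives

$$\Pi_0\sigma^p_{t+m}=4R_0\mu^p\nu+\beta^p,\qquad\beta^p=\sum_{j<m}Z^{m-1-j}\Pi_0Ey^p_{t+j}.\tag{15}$$

The player records $r^p=-\ell(\beta^p)/(4R_0)$. If $\|\sigma^p_{t+m}\|\le R+1$, then $|r^p-\mu^p|\le\frac14$. Moreover, $|r^p-r^q|=O(\delta)$ regardless of any earlier disagreement, because $\beta^p$ involves only the last $m$ measurements.

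A cycle starts at $t_0$ and lasts $L=(2n+1)m$ stages. For each entry $a$ of $\sigma^p_{t_0}$, player $p$ writes $\phi_1(a/h)$ and then $\phi_2(a/h)$. Applying Lemma 4 to its records gives a vector $\hat\sigma^p$ with $\|\hat\sigma^p-\sigma^p_{t_0}\|\le h$. Finally, the player writes $0$ and adds

$$Z^L(I-\Pi_0)(\hat\sigma^p-\sigma^p_{t_0})$$

to its last correction. Choose $h$ so that this term has norm at most $\epsilon/2$.

By (13) and (15), $\sigma^p_{t_0+L}$ is a fixed linear function of $\hat\sigma^p$ and the measurements taken during the cycle. Suppose that the records are readings and the initial pairwise disagreements are at most $h/4$. Lemma 4(a) then bounds the final disagreements by $C_3\delta$. The constant $C_3$ may depend on $\tau$, but not on $\delta$ or the initial disagreements.

Now let a cycle start with disagreements at most $C_3\delta$. Until the final correction, every player's state is the same Lipschitz function of its initial state and its measurements. The disagreements thus remain $O(\delta)$. For small $\delta$, induction over the stages with Lemma 3 gives $\|\sigma^p_t\|\le R+1$, corrections of norm at most $\epsilon$, valid readings, and (4). The cycle ends with disagreements at most $C_3\delta$ and can be repeated forever. ∎

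**Remark 1.** If player 1 can broadcast the $n$ parity bits during each cycle, the construction of Case 2 works with $\nu=0$, for any $Z$ and any fixed $m$.

## S-III. Proof of Theorem 2(b)

The players again use (13), now with corrections in $\mathcal V$. They move their disagreements between the unstable modes, so that each disagreement spends equally long in every mode.

**Coordinates.** Choose a real basis $\nu_1,\dots,\nu_d$ of $\mathcal V$, with $\nu_i$ in the spectral subspace of modulus $\lambda_i$. Write

$$\Pi\sigma^p_t=\sum_ic^p_{t,i}\,\lambda_i^{-t}Z^t\nu_i.$$

This moving basis and its dual have norms $O((1+t)^n)$. In these coordinates,

$$c^p_{t+1,i}=\lambda_ic^p_{t,i}+\ell_{t,i}(y^p_t)+\kappa^p_{t,i},\tag{16}$$

where the $\ell_{t,i}$ are linear and $\kappa^p_{t,i}$ represents the correction. The stable parts of the players' states always agree within $C\delta$.

Let $L$ be a large integer and $P=C_\tau L^n\ge2$. For a sufficiently large constant $C_\tau$, the following hold for $t\le2dL$:

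- $\|\ell_{t,i}\|\le P$, and $\|\sigma^p_t\|\le R+1$ implies $|c^p_{t,i}|\le P$.
- Corrections with all $|\kappa^p_{t,i}|\le1/P$ have norm at most $\epsilon$.
- If $\delta\le1/P$ and the players' coordinates agree within $1/P$, then $\|\sigma^p_t-\sigma^1_t\|\le\epsilon/(1+\|F\|)$.

Let $m$ be the least integer with $\min_i\lambda_i^{m-1}\ge4P^2$, and set $h=P^{-1}(\max_i\lambda_i)^{-2m-1}$. Write $X\lesssim Y$ for $X\le P^CY$, with $C$ independent of $L$ and $\delta$. Then $m=O(\log L)$, $\lambda_i^m\lesssim1$, and $1/h\lesssim1$.

We track deterministic bounds $b_i\ge\delta$ on the disagreements $|c^p_{t,i}-c^q_{t,i}|$. All corrections below have coordinates of size at most $1/P$. As long as every bound is at most $h/4$, Lemma 3 therefore gives (4) and $|c^p_{t,i}|\le P$.

**Exchanging two bounds.** Take two coordinates $i\ne j$, labelled so that $b_i\ge b_j$ at stage $t_0$. Set $t_l=t_0+lm$ and $a^p=c^p_{t_0,i}$. For $l=1,2$, player $p$ applies

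$$\kappa^p_{t_{l-1},j}=\phi_l(a^p/h)/P$$

and, at stage $t_l$, records

$$r^p_l=\phi_l(a^p/h)-c^p_{t_l,j}/g,\qquad g=\lambda_j^{m-1}/P\ge4P.$$

Thus $r^p$ is a reading of $a^p$. The player computes $\hat a^p$ by Lemma 4 and applies

$$\kappa^p_{t_2,i}=\lambda_i^{2m+1}(\hat a^p-a^p),$$

whose size is at most $1/P$ by the choice of $h$.

By (16), $-gr^p_l$ equals $\lambda_j^mc^p_{t_{l-1},j}$ plus a linear function of $m$ measurements. For any two players, this gives

$$|r^p_1-r^q_1|\lesssim b_j,\qquad|r^p_2-r^q_2|\lesssim b_j+|\phi_1(a^p/h)-\phi_1(a^q/h)|.$$

If the last term vanishes, we apply Lemma 4(a). Otherwise, we apply Lemma 4(b). In both cases, $|\hat a^p-\hat a^q|\lesssim b_j$.

At stage $t_2+1$, coordinate $i$ equals $\lambda_i^{2m+1}\hat a^p$ plus a linear function of the intervening measurements. Its disagreement is therefore $\lesssim b_j$. The disagreement in coordinate $j$ is $\lesssim b_j+b_i/h\lesssim b_i$.

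Hence, in $2m+1$ stages, the procedure exchanges $b_i$ and $b_j$ and multiplies all bounds by at most $P^C$. Intermediate disagreements are $\lesssim\max_lb_l$.

**The schedule.** Start with $b_i=\delta$ and run $d$ epochs of $L$ stages without corrections. By (16), an epoch replaces $b_i$ by a bound $\lesssim\lambda_i^Lb_i$. Between epochs, shift the bounds cyclically using $d-1$ exchanges. The total duration is $dL+(d-1)^2(2m+1)$, which is at most $2dL$ for large $L$.

Each bound spends exactly one epoch in each coordinate, and the number of exchanges does not depend on $L$. All disagreements throughout the schedule are therefore $\lesssim\mathcal M^L\delta$. Since $1/h\lesssim1$, induction over the stages keeps them below $h/4$ provided that

$$P^C\mathcal M^L\delta\le1$$

for a suitable $C$. The largest such $L$ satisfies

$$L=\frac{\log(1/\delta)}{\log\mathcal M}-O\big(\log\log(1/\delta)\big).$$

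The profile is faithful until at least $dL-1$, which proves the claim. ∎
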